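# Truthful Metadeliberation Auctions Beyond Improvable Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Several parties compete for one resource, and each can pay to investigate what it is worth. Cavallo and Parkes gave an optimal truthful auction for the discounted case in which investigation never lowers a value. We let each party have an independent, private, finite Markov decision process, acyclic if there is no discounting, with hidden actions and values that may fall. We give two randomized auctions. For fixed $\varepsilon$, both run in expected polynomial time, are exactly incentive compatible for risk-neutral agents, and never run a deficit. The first works for every discount factor in $(0,1]$, has a within-period ex post equilibrium, and obtains a $(1-\varepsilon)\alpha$ fraction of optimal welfare, where $\alpha\approx0.7454$. The second is for undiscounted agents who cannot watch one another deliberate, and its equilibrium is ex post in the initial types. It keeps the same guarantee on all such instances, and obtains a $1-\varepsilon$ fraction on those that meet the conditions of Cavallo and Parkes on deliberation.

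## Introduction

Suppose that a drilling licence is to be awarded to one of several firms. Each firm can commission surveys first, and can choose among several kinds. Surveys cost money, and they may bring bad news. A planner would like to coordinate this work, but it does not know what surveys a firm can run and cannot see which ones it does run.

Cavallo and Parkes (2008, Theorem 4) solve this *metadeliberation* problem when the future is discounted, each state of a deliberation process offers one way to deliberate, and values never decrease. They leave open the undiscounted setting and the setting in which agents learn their values. An exact, efficient solution covering both is unlikely: with one learning step per agent and no discounting, optimal planning is already NP-hard (Fu, Li & Liu 2023). We show that one can approximate welfare while keeping incentives exact.

Our model allows independent finite deliberation processes of any form, acyclic when undiscounted. We give two randomized auctions that run in expected polynomial time for fixed $\varepsilon$.

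- The first (Theorem 2) applies with or without discounting. Like the auction of Cavallo and Parkes, it is incentive compatible and individually rational in a within-period ex post equilibrium, and runs no deficit. It obtains $1-O(\varepsilon)$ of the welfare of the best policy that visits the agents once each in a fixed order. This is at least $0.7454-O(\varepsilon)$ of the optimum.
- The second (Theorem 3) applies without discounting, when agents cannot observe each other's deliberation. Incentive compatibility and individual rationality hold ex post in the initial types. It obtains $1-O(\varepsilon)$ of the welfare of the best *committing* policy. A single auction is therefore nearly optimal when values are improvable, and obtains $0.7454-O(\varepsilon)$ when they are not.

Both auctions offer each agent a menu computed from the other reports, and optimize exactly over that menu. The choices made for different agents need not fit together. A small random perturbation makes them almost always nearly agree. The center then delivers whatever it still owes each agent through a rare lottery in which that agent is served alone.

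**Related work.** Cavallo and Parkes combine an index policy (see Glazebrook 1979) with the dynamic pivot mechanism (Bergemann & Välimäki 2010). Index policies for undiscounted Markov chains appear in Dumitriu, Tetali and Winkler (2003) and in Kleinberg, Waggoner and Weyl (2016). The latter also show that Bayes–Nash equilibria of the Dutch auction obtain $\frac12-\frac1{2e}$ of optimal welfare under one-step optional inspection.

For general acyclic, undiscounted processes, Bowers, Lindgren and Waggoner (2025) obtain $1/2-\varepsilon$ with posted prices computed from *known* models. Chawla, Christou and Dang (2025) obtain $1-1/e$ without incentive constraints. Parkes, Singh and Yanovsky (2004) use approximate planning in a dynamic mechanism, and get an approximate equilibrium.

The constant $0.7454$ comes from two known results: the bound of Whittle (1980) and the order-selection prophet inequality (Peng & Tang 2026). Our contribution is to reach it, and the stronger instance-wise benchmarks above, with private models and hidden actions.

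We borrow several tools from static mechanism design. Dughmi and Roughgarden (2014) use perturbations to make approximation schemes truthful, and Vöcking (2012) lets each bidder face its own optimization problem. Kraft, Fadaei and Bichler (2014) repair an approximate lottery with single-coordinate outcomes. Dughmi et al. (2017) use Bernoulli factories to obtain exact incentives. In those settings the center controls the outcome. Here it can only recommend how to deliberate.

## The setting

There are $n$ risk-neutral agents with quasilinear utility, and a public discount factor $\gamma\in(0,1]$. The private *type* of agent $i$ is a finite Markov decision process (MDP) with an initial state. In state $s$, receiving the resource is worth $v_i(s)\ge0$. Each state also has a finite, possibly empty, set of deliberation actions, each with a nonnegative cost and a transition distribution. If $\gamma=1$, the transition graph is acyclic. All data are rational and explicitly listed, with total length $N$.

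Allocation ends the process, and the center may also stop without allocating. Welfare is expected discounted value minus costs. We number the assumptions as Cavallo and Parkes do.

**Assumption 1** (Improvable values). *Each state has at most one deliberation action, and no transition lowers $v_i$.*

**Assumption 2.** *The agents' processes are independent.*

**Assumption 3.** *No agent deliberates before reporting to the center.*

**Assumption 4.** *In each period, only the one agent called by the center can act.*

Assumptions 2–4 are in force throughout. Assumption 1 is used only where stated. The center sees how long a called agent takes and whether it claims the resource. It does not see states, deliberation actions or costs.

We use three benchmarks:

- OPT is the optimal welfare.
- SEQ is the best welfare of a policy that fixes an order of the agents and never returns to an earlier one.
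- COM is the best welfare of a committing policy (Chawla et al. 2024). A *commitment* prescribes a possibly random action, deliberation or allocation, in every local state. A committing policy fixes a commitment, and then chooses only which agent to advance, or to stop.

## Background: Retirement values and prophet inequalities

Let $f_i(s,y)$ be the optimal value of agent $i$ alone in state $s$, if it may retire at any time for a reward $y\ge0$. We omit $s$ when it is the initial state.

As a function of $y$, this is a maximum of finitely many affine functions with slopes in $[0,1]$, and it equals $y$ for large $y$. Its right derivative is therefore the distribution function of a finitely supported variable $W_i(s)\ge0$, and
$$f_i(s,y)=\mathbb E\max\{W_i(s),y\}.$$
We take these variables to be independent across agents. Note that $f_i(s,y)-y$ is nonnegative and nonincreasing in $y$.

**Lemma 1** (Whittle 1980; Brown & Smith 2013; Chawla et al. 2024). *$\mathrm{OPT}\le\mathbb E\max_iW_i$. The same bound holds when every process is restricted by a commitment and the $W_i$ are defined from the restricted processes.*

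*Proof.* Let $\Phi(s)=\mathbb E\max_iW_i(s_i)\ge0$. For each $i$ we have $\Phi(s)=\mathbb Ef_i(s_i,Y)$, where $Y=\max_{j\ne i}W_j(s_j)$. Every action of $i$ satisfies the Bellman inequality for $f_i(\cdot,y)$, for every $y$. Averaging over $Y$ shows that it satisfies the Bellman inequality for $\Phi$. Hence $\Phi$ dominates the optimal value. □

Let $\alpha\approx0.7454$ solve $\int_0^1(y-y\ln y+1/\alpha-1)^{-1}dy=1$.

**Theorem 1** (Peng & Tang 2026; see also arXiv:2612.26700). *For independent, nonnegative, finitely supported $W_1,\dots,W_n$, there are an order of observation and a stopping rule whose expected reward is at least $\alpha\,\mathbb E\max_iW_i$.*

For the order $i_1,\dots,i_n$, backward induction gives the same value $f_{i_1}\circ\dots\circ f_{i_n}(0)$ to the stopping problem and to the sequential deliberation problem. The latter is solved by stationary local rules, which form a commitment. Thus
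$$\mathrm{OPT}\ge\mathrm{COM}\ge\mathrm{SEQ}\ge\alpha\,\mathrm{OPT}.\tag{1}$$

## Background: Incentives with hidden actions

Each agent reports a type once, at the start, and later receives a recommendation. An auction is *ex post incentive compatible* if, whenever the others are truthful and obedient, an agent who knows all initial types cannot gain by any combination of misreporting and disobedience. It is *individually rational* (IR) if the truthful, obedient agent has nonnegative expected utility. Expectations are over future transitions and the center's future coin tosses.

These properties hold *within-period ex post* if they hold from every period onward, even for an agent who sees the others' current states.

Vickrey–Clarke–Groves payments generally lose their incentive properties under approximate optimization (Nisan & Ronen 2007). The usual remedy is to optimize exactly over a restricted range. Hidden actions limit this remedy. For example, the center cannot enforce a bound on the probability that a called agent claims the resource. Our menus will leave the agent's own deliberation unrestricted.

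## Results: Efficient Computation

Fix $\varepsilon$ such that $1/\varepsilon\ge2$ is an integer. The center holds $T$ rounds, and in each round goes through the agents in the order $1,\dots,n$. An agent is called in the rounds listed on its *ticket*. A call opens a *session*, in which the agent deliberates and then either claims the resource or passes. Passing takes no time. We use two formats:

- *Single visit:* $T=2/\varepsilon+1$, with tickets $\emptyset,\{1\},\dots,\{T\}$.
- *Repeated visits*, only for $\gamma=1$: $T=1/\varepsilon^2+1$, with tickets $\emptyset$ and $\{1,\dots,T\}$.

An agent with the empty ticket is *out*. A *plan* $x_i$ consists of a ticket and a possibly random rule of behavior that depends only on the round and the agent's own history.

Run the plan in isolation. Let $u_{i,t}$ be its expected discounted value minus costs in round $t$. Let $R_{i,t}$ be the expected discount factor at the end of round $t$, counted as zero if the agent has claimed, and put $R_{i,0}=1$. Let $o_i$ indicate that $i$ is out. The *footprint* of the plan is
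$$\phi_i=(o_i,R_{i,1},\dots,R_{i,T})\in[0,1]^{T+1}.$$

For a fixed ticket, the attainable pairs $(u_i,\phi_i)$ are a linear image of the occupation-measure polytope of an MDP on (state, round) pairs (Puterman 1994). Linear programming therefore optimizes over them, with any added linear constraints, and returns a plan.

In the *joint run* of a profile $x$, independence shows that agent $i$'s session in round $t$ receives the discounted weight
$$\Pi_{i,t}(x)=\prod_{j<i}R_{j,t}\prod_{j>i}R_{j,t-1}.$$
This weight is nonincreasing in $t$, and the welfare of the run is $\sum_{i,t}\Pi_{i,t}u_{i,t}$. A block argument of the kind used for posted prices (Chakraborty et al. 2010) shows that few rounds suffice.

**Lemma 2.** *In the single-visit format, some profile with all $u_{i,t}\ge0$ has joint-run welfare at least $(1-\varepsilon)\mathrm{SEQ}$.*

*Proof.* Assume $\mathrm{SEQ}>0$, and put $h=\varepsilon\,\mathrm{SEQ}$. For this proof, index the agents from last to first in an optimal order. Let $z_0=0$ and $z_k=f_k(z_{k-1})$, so that $z_n=\mathrm{SEQ}$.

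Make agent $k$ a block by itself if $(z_{k-1},z_k]$ contains a multiple of $h$. Make each maximal run of remaining agents a block. There are at most $T$ blocks.

Compose the $f_k$ block by block, in any order within each block. We claim that the value after the block ending at $k$ is at least $z_k-h$. For a singleton this follows inductively because $f_k$ is monotone and 1-Lipschitz.

For a run $l+1,\dots,k$ we have $z_k-z_l<h$. Suppose its output were below $z_k-h$. Then all intermediate values would be below $z_l$, so each agent $j$ in the run would add at least $f_j(z_{j-1})-z_{j-1}$. The output would then be at least $(z_l-h)+(z_k-z_l)$, a contradiction.

Assign the blocks to rounds in reverse. Let each agent act optimally, with the value $y\ge0$ of the later sessions as its retirement reward. Its plan satisfies $u_{i,t}+R_{i,t}y=f_i(y)\ge y$, so $u_{i,t}\ge0$. □

The rest of this section applies to both formats. Write
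$$a_i=f_i(0),\qquad A=\sum_ia_i,\qquad A_{-i}=A-a_i,$$
and set
$$\rho=\frac{\varepsilon}{4n^2(T+1)},\quad \kappa=\frac\rho{10},\quad L=\frac{2nT}\rho,\quad \zeta=\frac{\varepsilon}{n^3L},$$
$$K=\Big\lceil\frac2{\rho\zeta}\Big\rceil,\quad \sigma=\frac\rho{2K},\quad \eta=\frac{\sigma\kappa\zeta}4.$$
These constants and their reciprocals are polynomially bounded in $nT/\varepsilon$.

A *tilt* $\xi=(\xi_1,\dots,\xi_n)$ gives each agent a vector of $T+1$ numbers from $\{\rho/2+k\sigma:1\le k\le K\}$. Let $\Xi$ be the set of tilts. Given $\xi$, define
$$Q_{i,t}(x)=\Pi_{i,t}(x)+(T+1-t)\rho,\qquad \lambda_i(x)=\sum_{j\ne i}\xi_j\cdot\phi_j,$$
$$w_i(x)=\sum_tQ_{i,t}(x)u_{i,t}+\lambda_i(x)a_i.$$
Our perturbed objective is
$$G(x)=\sum_iw_i(x)=\sum_{i,t}Q_{i,t}u_{i,t}+\sum_jA_{-j}\,\xi_j\cdot\phi_j.\tag{2}$$

The extra term in $Q$ leaves room to correct errors. The weight $\lambda_i$ will be a chance for $i$ to have the resource to itself, free of charge. This perturbs each footprint on the scale of the *other* agents' values, so no scale need be known in advance.

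Let $G^*=\max_xG(x)$. Serving only the agent with the largest $a_i$ shows that $G^*\ge A/n$. Call $x$ *near-optimal* if $G(x)\ge G^*-\eta A$. Call agent $d$ *dominant* if $A_{-d}<\kappa A$.

**Lemma 3.** *Let $A>0$. For every tilt:*

*(a) Every near-optimal profile has $|u_{i,t}|\le2A/\rho$ for all $i,t$.*

*(b) If $d$ is dominant, then all other agents are out in every near-optimal profile.*

*(c) In the single-visit format, some optimal profile has all $u_{i,t}\ge0$.*

*Proof.* (a) Let $U_{i,t}=u_{i,1}+\dots+u_{i,t}$. This is the value of a policy for $i$ alone, so $U_{i,t}\le a_i$. With $Q_{i,T+1}=0$,
$$\sum_tQ_{i,t}u_{i,t}=\sum_t(Q_{i,t}-Q_{i,t+1})U_{i,t}\le(1+T\rho)a_i\le\tfrac98a_i.\tag{3}$$
Each coefficient $Q_{i,t}-Q_{i,t+1}$ is at least $\rho$, and the last sum in (2) is at most $A/8$. A near-optimal profile has $G\ge0$, so $U_{i,t}\ge-5A/(4\rho)$. Together with $U_{i,t}\le A$, this proves (a).

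(b) Let $x'$ put all other agents out and let $d$ act optimally in round 1. Then $d$ attains $(1+T\rho)a_d$ in (3), and $\xi_j\cdot\phi_j$ is as large as possible for every $j\ne d$.

If some $j\ne d$ is not out in $x$, its term in the last sum of (2) is smaller than in $x'$ by at least $A_{-j}\rho/2\ge\rho A/4$. The session terms of the agents other than $d$, and $d$'s own tilt term, total at most $\frac98A_{-d}+\frac18A_{-d}<\rho A/8$. So $G(x)<G(x')-\rho A/8$, and $\eta<\rho/8$.

(c) Put out every agent whose one session has negative reward. This removes all negative terms from (2) and weakly increases every footprint, so $G$ does not decrease. □

The next lemma is an approximate version of the isolation lemma (Mulmuley, Vazirani & Vazirani 1987). Call a tilt *isolating* if the footprints in any two near-optimal profiles differ by at most $\zeta$ in every coordinate.

**Lemma 4.** *If $A>0$ and no agent is dominant, a uniformly random tilt is isolating with probability at least $1-\varepsilon/(4n)$.*

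*Proof.* Fix all coordinates of the tilt except one, belonging to agent $j$. Write $\Gamma(z)$ for $G^*$ when this coordinate equals $z$. By (2), $\Gamma$ is convex with slopes in $[0,A_{-j}]$.

Suppose two profiles that are near-optimal at $z$ differ by more than $\zeta$ in the corresponding footprint coordinate. Evaluate the one with the larger coordinate at $z+\sigma$, and the other at $z-\sigma$. Since $A_{-j}\ge\kappa A$, this gives
$$\Gamma(z+\sigma)-2\Gamma(z)+\Gamma(z-\sigma)>\sigma\zeta A_{-j}-2\eta A\ge\sigma\zeta A_{-j}/2.$$
The second differences at the $K$ grid points are nonnegative, and their sum telescopes to at most $\sigma A_{-j}$. So this happens at no more than $2/\zeta$ grid points, which has probability at most $\rho$. A union bound over the $n(T+1)$ coordinates finishes the proof. □

**Lemma 5** (Menus). *From $\xi$ and the types of the agents other than $i$, one can compute in time $(nT/\varepsilon)^{O(T)}\mathrm{poly}(N)$ a set $M_i$ of plan profiles for those agents such that, for every type of $i$,*
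$$\max_{x_i}\ \max_{x_{-i}\in M_i}G(x_i,x_{-i})\ge G^*-\eta A.$$
*In the single-visit format, all plans in $M_i$ have $u_{j,t}\ge0$.*

*Proof.* Include the profile in which all others are out. It suffices if $A=0$, by (3), or if $i$ is dominant, by Lemma 3(b). If $A_{-i}=0$, include nothing else.

Otherwise rescale so that $A_{-i}=1$. We need only handle types of $i$ with $1\le A\le1/\kappa$. By Lemma 3(a), the number $a_i$ and the pairs $(u_j,\phi_j)$ of an optimal profile lie in a known box with polynomially bounded sides. Formula (2) has a polynomially bounded Lipschitz constant on this box. Here "polynomially" means in $nT/\varepsilon$. Take a grid of inverse-polynomial mesh, so fine that moving all these numbers within their cells changes (2) by at most $\eta/4$.

For each $j\ne i$, each ticket and each cell for $(u_j,\phi_j)$, use linear programming to list one plan in that cell, if there is one. In the single-visit format, impose $u_j\ge0$, as Lemma 3(c) permits.

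Treat each grid value of $(u_i,\phi_i,a_i)$ as a guess about agent $i$. For each guess, we find listed plans that maximize (2) to within $\eta/4$, as follows. Start from $X_t=1$ and $Y_t=Z=0$, and for $j=1,\dots,n$ update
$$Y_t\leftarrow Y_tR_{j,t-1}+X_tu_{j,t},\qquad X_t\leftarrow X_tR_{j,t},$$
$$Z\leftarrow Z+\rho\sum_t(T+1-t)u_{j,t}+A_{-j}\,\xi_j\cdot\phi_j.$$
At the end, $G=Z+\sum_tY_t$.

The vector $(X,Y,Z)$ has $2T+1$ polynomially bounded coordinates. For any fixed continuation, the final value is affine in this vector with polynomially bounded coefficients. After each agent we may therefore keep just one partial profile per cell of a second inverse-polynomial grid, losing at most $\eta/(4n)$ per step. Add the best final profile to $M_i$.

All grids have dimension $O(T)$, which gives the time bound. Finally, consider the guess nearest to agent $i$'s data in an optimal profile. Rounding that profile, running the dynamic program, and restoring $i$'s true data each lose at most $\eta/4$. □

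## Results: Handling Selfish Agents

The definitions below, up to and including Lemma 6, apply to both formats. Everything is computed from the reported types and a tilt $\xi$.

For each $i$, let $x^i$ maximize $G$ over *all* plans of $i$ and all $x_{-i}\in M_i$. Break ties by a fixed rule that prefers $i$ to be out. This takes one linear program per ticket and menu item, and $x^i$ is near-optimal by Lemma 5.

Agent $i$ will be recommended its own plan from $x^i$, and promised the weights
$$q_{i,t}=Q_{i,t}(x^i)>0.$$
The recommended profile is $\bar x=(x^1_1,\dots,x^n_n)$. Call $\xi$ *consistent* if
$$|\Pi_{i,t}(\bar x)-\Pi_{i,t}(x^i)|\le\rho/2$$
for all $t$ and all agents $i$ who are not out in $\bar x$. For these agents, define the *shortfall*
$$D_{i,t}=\begin{cases}q_{i,t}-\Pi_{i,t}(\bar x)&\text{if $\xi$ is consistent,}\\ q_{i,t}&\text{otherwise.}\end{cases}$$
Set $D_{i,T+1}=0$, and set $D_{i,t}=0$ for agents who are out.

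Each tilt has the following weighted *branches*.

- *Joint*, with weight 1. If $\xi$ is consistent, call the agents according to their tickets in $\bar x$. Otherwise call nobody.
- *Solo* $(i,t)$, with weight $D_{i,t}-D_{i,t+1}$. Call only $i$, in those rounds of its ticket that are at most $t$.
- *Gift* $i$, with weight $\lambda_i(x^i)$. Give only $i$ one session, announced as free of charge.

Let $m(\xi)$ be their total weight. The *center's lottery* selects each pair of a tilt and one of its branches with probability
$$\frac{\text{weight of the branch}}{(1+\varepsilon)|\Xi|}.$$
With the remaining probability, nothing is allocated or paid. Below, $\mathbb E_\xi$ always refers to a uniform tilt.

**Lemma 6.** *For any reports, the lottery is well defined and can be drawn exactly in expected time $(nT/\varepsilon)^{O(T)}\mathrm{poly}(N)$.*

*Proof.* For a consistent tilt and an agent who is not out, $D_{i,t}$ is within $\rho/2$ of $(T+1-t)\rho$. Hence $D_{i,t}\ge D_{i,t+1}$. For an inconsistent tilt this inequality holds because $q_{i,t}$ decreases in $t$. So all weights are nonnegative. Summing them gives
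$$1\le m(\xi)\le1+\varepsilon/4+n\cdot\mathbf 1[\xi\text{ is inconsistent}].$$

If $A=0$, everyone is out. If some agent is dominant, Lemma 3(b) puts all others out in every $x^i$. In both cases every tilt is consistent. In the remaining case, every isolating tilt is consistent: agent $j$'s footprints in $x^i$ and $x^j$ differ by at most $\zeta$, and $n\zeta\le\rho/2$. Lemma 4 now gives $\mathbb E_\xi m\le1+\varepsilon/2$. The selection probabilities therefore sum to
$$\beta=\mathbb E_\xi m/(1+\varepsilon)\le1-\varepsilon/3.$$

A *trial* draws a uniform tilt and accepts it with probability $m(\xi)/(n+2)$. Repeating until acceptance samples $\xi$ in proportion to $m(\xi)$, in at most $n+2$ expected trials. A branch is then easily sampled.

It remains to toss a coin of bias exactly $\beta$, to decide whether to select anything. This is a linear Bernoulli factory problem (Nacu & Peres 2005), which we solve directly. Let $F$ be $(n+2)/(1+\varepsilon)$ times the fraction of acceptances in $k$ trials, so that $\mathbb EF=\beta$. Put
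$$F'=\min\{F,1-\varepsilon/6\},\qquad \delta=\beta-\mathbb EF'.$$
By Hoeffding's inequality, $0\le\delta\le(n+2)\exp(-\Omega(k\varepsilon^2/n^2))$.

Enumerating $\Xi$ gives the exact acceptance probability, and then $\delta$ is a binomial sum. This takes $|\Xi|^c\,\mathrm{poly}(k)$ times a bound of the form in the lemma, for a constant $c$. Choose $k$ polynomial in $nT/\varepsilon$ so that $\delta\le\delta_0:=\varepsilon|\Xi|^{-c}/6$.

Draw a uniform $V\in[0,1]$, generating its bits as needed, and declare heads if $V<F'$ or $V>1-\delta$. These events are disjoint, so heads has probability $\beta$. We need to compute $\delta$ only when $V>1-\delta_0$, which gives the expected time bound. □

We now define payments. The quantity $H_i=\sum_{j\ne i}w_j$ depends on agent $i$ only through $\phi_i$, and is affine in it.

For a given ticket, let $\phi^t$ be the footprint of never deliberating and claiming in round $t$ of the ticket. Let $\phi^\infty$ be that of never deliberating and never claiming. Call these footprints *pure*. Every footprint with this ticket is a convex combination of them:
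$$\phi_i=\sum_{t\in\text{ticket}}(R_{i,t-1}-R_{i,t})\phi^t+R_{i,T}\,\phi^\infty.\tag{4}$$
Let $h_i$ be the maximum of $H_i$ over $M_i$ and the pure footprints of all tickets. It does not depend on $i$'s report. Define
$$P_i(\phi)=h_i-H_i(\phi,x^i_{-i}).$$
By (4), $P_i$ is nonnegative on every footprint.

> **Mechanism 1** (Single-visit auction).
>
> 1. Each agent reports a type, and the center draws its lottery. If nothing is selected, the auction ends.
> 2. Each agent $i$ pays $P_i(\phi^\infty)/m(\xi)$ at once, where $\phi^\infty$ refers to its ticket in $\bar x$.
> 3. The center carries out the selected branch. An agent $i$ called on ticket $\{t\}$ is recommended $\bar x_i$ and quoted the price
> $$p_i=\big(P_i(\phi^t)-P_i(\phi^\infty)\big)/q_{i,t}.$$
> It pays $(1-\gamma)p_i$ for each period before it claims or passes, and $p_i$ if it claims. In a gift session the price is zero.

**Theorem 2.** *Let $\gamma\in(0,1]$, with acyclic types if $\gamma=1$, and let Assumptions 2–4 hold. Mechanism 1 is incentive compatible and IR in a within-period ex post equilibrium, and never runs a deficit. Its expected running time is $(n/\varepsilon)^{O(1/\varepsilon)}\mathrm{poly}(N)$, and its welfare is at least*
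$$(1-4\varepsilon)\,\mathrm{SEQ}\ \ge\ (\alpha-4\varepsilon)\,\mathrm{OPT}.$$

*Proof.* The running time follows from Lemma 6.

*No deficit.* The plans in $M_i$ have nonnegative rewards, so $H_i$ is nondecreasing in $\phi_i$. Since $\phi^t\le\phi^\infty$, we have $p_i\ge0$. Thus every payment is nonnegative.

*Promises are kept exactly.* Fix any report of $i$, and let the others be truthful and obedient. For a given tilt, consider a round $t$ on $i$'s ticket. The joint branch gives this session discounted weight $\Pi_{i,t}(\bar x)$ if the tilt is consistent, and zero otherwise. The solo branches add $D_{i,t}$. The total is exactly $q_{i,t}$. This uses only the other agents' behavior, so it holds even if $i$'s report is false.

*Incentives.* Suppose that $i$ follows a plan $x_i$ for its true MDP, with the ticket $\{t\}$ that it was given. Its discounted session payments telescope to $p_i(1-R_{i,t})$ in expectation. Adding step 2 and weighting over branches, it pays
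$$P_i(\phi^\infty)+q_{i,t}\,p_i(1-R_{i,t})=P_i(\phi_i).$$
An agent who is out also pays $P_i(\phi_i)$. A gift session, used optimally, is worth the true $a_i$. The agent's expected utility is therefore
$$\frac1{1+\varepsilon}\,\mathbb E_\xi\big[G(x_i,x^i_{-i})-h_i\big],\tag{5}$$
where $G$ is evaluated at the true types and $x_i$ may depend on $\xi$.

No other behavior does better than the best such plan. Whatever the agent knows, its session at price $p_i$ is worth at most $f_i(p_i)-p_i$, and a plan attains this. Idling does not help, since $\gamma f_i\le f_i$.

Neither $M_i$ nor $h_i$ depends on $i$'s report. The report affects (5) only by selecting a ticket and a menu item. Truthful reporting and obedience maximize $G$ over all plans and menu items, for every tilt. Hence they are optimal.

The maximum defining $h_i$ is attained by a plan that never deliberates, and such a plan has $w_i\ge0$. So under truthful reports $G(x^i)\ge h_i$. This proves IR at the start, and also gives
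$$w_i(x^i)\ge P_i(\phi_i)\ge0.\tag{6}$$

After step 2, an agent's only decisions lie in its one session, where its payoff depends only on its own MDP and its price. The recommended plan maximizes $u_{i,t}-p_i(1-R_{i,t})$, so it is optimal from every state it reaches. Off this path, let the agent act optimally at the quoted price. The session is worth $f_i(s,p_i)-p_i\ge0$ from state $s$. Both properties thus hold from every period, whatever the others' states.

*Welfare.* We may assume $A>0$, since $\mathrm{OPT}\le A$ by Lemma 1. Because promises are kept, equilibrium welfare equals
$$\frac1{1+\varepsilon}\,\mathbb E_\xi\sum_iw_i(x^i).$$

If $d$ is dominant, then $x^d$ is optimal and has all others out. So $w_d(x^d)\ge G^*-A_{-d}\ge(1-\varepsilon)G^*$, using $A\le nG^*$. The other terms are nonnegative by (6).

Otherwise, consider an isolating tilt and an optimal profile $x^*$. For a plan of agent $j$ obeying the bound of Lemma 3(a), moving the other footprints by at most $\zeta$ in each coordinate changes $w_j$ by at most
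$$(n-1)\zeta\cdot2TA/\rho+\zeta A\le L\zeta A.$$
The profile $z=(x_i^*,x^i_{-i})$ was a candidate for $x^i$, so $G(x^i)\ge G(z)$. The values of $H_i$ at $x^i$ and $z$ differ by at most $(n-1)L\zeta A$, and $w_i(z)\ge w_i(x^*)-L\zeta A$. Hence $w_i(x^i)\ge w_i(x^*)-nL\zeta A$. Summing over $i$ gives
$$\sum_iw_i(x^i)\ge G^*-n^2L\zeta A\ge(1-\varepsilon)G^*.$$
Tilts that are not isolating contribute a nonnegative amount, by (6).

For every tilt, $G^*$ is at least the joint-run welfare of any profile with all $u_{i,t}\ge0$. By Lemma 4, the auction therefore obtains at least a fraction
$$\frac{(1-\varepsilon/4)(1-\varepsilon)}{1+\varepsilon}\ge1-3\varepsilon\tag{7}$$
of that welfare. Lemma 2 and (1) complete the proof. □

**Example 1.** The constant $\alpha$ cannot be improved for this auction, even under Assumption 1. Let $\gamma=1$, and let $W\ge0$ have positive support points $y_1>\dots>y_d$. An agent starts with value zero and can make up to $d$ attempts in turn. Attempt $k$ succeeds with probability $r_k=\Pr[W=y_k\mid W\le y_k]$ and costs $r_k(y_1-y_k)$. Success raises the value to $y_1$.

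If the agent claims on success, attempt $k$ has net expected reward $r_ky_k$. It follows that $f(y)=\mathbb E\max\{W,y\}$. With $n$ such agents, SEQ is the optimal stopping value for $n$ independent copies of $W$. Running all first attempts, then all second attempts, and so on, earns $\mathbb E\max_iW_i$. The ratio of these two quantities can be arbitrarily close to $\alpha$ (Hill & Kertz 1982; Kertz 1986). To do better, the center must return to agents.

## Extensions: Repeated visits without discounting

Now let $\gamma=1$ and use the repeated-visit format. The first part of the next lemma discretizes the descending procedure of Kleinberg, Waggoner and Weyl (2016). The second is the undiscounted form of the pruning result of Glazebrook (1979) and Cavallo and Parkes (2008).

**Lemma 7.** *Some profile with all $u_{i,t}\ge0$ has joint-run welfare at least $(1-2\varepsilon)\mathrm{COM}$. Under Assumption 1, $\mathrm{COM}=\mathrm{OPT}$.*

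*Proof.* Fix a commitment, and define $f_i$ and $W_i$ from the restricted processes. Let $W^*=\max_iW_i$ and $\mu=\mathbb EW^*$, and assume $\mu>0$. Choose levels $y_t=(T-t+\theta)\varepsilon\mu$, with $\theta\in(0,1)$ such that no level is an atom of any $W_i$.

In round $t$, agent $i$ follows its commitment while $f_i(s,y_t)>y_t$, and passes otherwise. These continuation sets grow with $t$. Its behavior through round $t$ is therefore an optimal rule for the retirement reward $y_t$.

Consequently the line $y\mapsto U_{i,t}+R_{i,t}y$ supports $f_i$ at $y_t$, where $U_{i,t}=u_{i,1}+\dots+u_{i,t}$. With $y_0=\infty$, this gives
$$R_{i,t}=\Pr[W_i\le y_t],\qquad u_{i,t}=\mathbb E[W_i;\ y_t<W_i\le y_{t-1}]\ge0.$$
So the joint run has the same welfare as selecting the first $W_i$ found above the current level.

Since $y_1\ge\mu/\varepsilon$, Markov's inequality gives $\Pi_{i,1}\ge1-\varepsilon$. Round 1 thus earns at least $(1-\varepsilon)\mathbb E[W^*;W^*>y_1]$. When $W^*\le y_1$, the selected value, or zero if none is selected, is at least $W^*-\varepsilon\mu$. The total is at least $(1-2\varepsilon)\mu$. For the best commitment, Lemma 1 gives $\mu\ge\mathrm{COM}$, which proves the first claim.

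The run is itself a committing policy. Letting $\varepsilon\to0$ shows that $\mathrm{COM}\ge\mu$ for every commitment.

Now suppose Assumption 1 holds, and let $f_i$ refer to the unrestricted process. Commit to allocation where $v_i(s)=f_i(s,0)$, and to deliberation elsewhere.

In a state of the first kind, a retirement reward $y\le v_i(s)$ is never needed, because values do not fall. Hence $f_i(s,y)=v_i(s)$ for such $y$, and the Lipschitz bound gives $f_i(s,y)=\max\{v_i(s),y\}$ for all $y$. In a state of the second kind, $f_i(s,y)>v_i(s)$ for all $y$, so allocation is never optimal.

In both cases the committed action is optimal whenever retirement is not. The commitment therefore leaves each $f_i$ unchanged, and Lemma 1 gives $\mathrm{OPT}\le\mu\le\mathrm{COM}$. □

> **Mechanism 2** (Repeated-visit auction).
>
> 1. Each agent reports a type, and the center draws its lottery. If nothing is selected, the auction ends.
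> 2. Each agent who is out pays $P_i(\phi^\infty)/m(\xi)$.
> 3. The center carries out the selected branch on a fixed timetable, with $N$ periods reserved for each pair of a round and an agent. A session ends in a pass if its time runs out. An agent called on its ticket is told $\bar x_i$ and its charges, but not whether the branch is joint or solo.
> 4. Such an agent pays $P_i(\phi^t)/q_{i,t}$ if it claims in round $t$, and $P_i(\phi^\infty)/q_{i,T}$ if it passes in round $T$. Otherwise it pays nothing. Gift sessions are free.

**Theorem 3.** *Let $\gamma=1$, let types be acyclic, and let Assumptions 2–4 hold. Suppose that during the auction an agent observes only the time, its own process, and the center's messages to it. Mechanism 2 is ex post incentive compatible and IR with respect to the initial types, and never runs a deficit. Its expected running time is $(n/\varepsilon)^{O(1/\varepsilon^2)}\mathrm{poly}(N)$, and its welfare is at least $(1-5\varepsilon)\mathrm{COM}$. In particular, its welfare is at least*

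- *$(\alpha-5\varepsilon)\,\mathrm{OPT}$ on every such instance, and*
- *$(1-5\varepsilon)\,\mathrm{OPT}$ if the true types satisfy Assumption 1.*

*Proof.* Lemma 6 gives the running time, and all payments are nonnegative. By acyclicity, $N$ periods suffice for any recommended session. Waiting is free.

Fix any report of $i$, and let the others be truthful and obedient. We may even reveal $\xi$ to $i$. Outside a gift session, the agent learns only that it has been called at each scheduled time so far. Its behavior when called is therefore a plan $x_i$ for its true MDP. This plan may depend on $\xi$, but not on the branch or on the others' transitions.

As in Theorem 2, the total weight of reaching its session in round $t$, provided that it has not claimed, is exactly $q_{i,t}$. By (4), its weighted payment is
$$\sum_t(R_{i,t-1}-R_{i,t})P_i(\phi^t)+R_{i,T}P_i(\phi^\infty)=P_i(\phi_i).$$
With gift sessions used optimally, its utility is again (5). Incentive compatibility, IR at the start, and (6) follow as before.

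The derivation of (7) used only exact delivery of the promises, (6), and Lemmas 3–5, so it applies to this format. Lemma 7 and (1) give the welfare bounds. □

## Conclusion

Improvable values are not needed for a truthful, computationally efficient metadeliberation auction with high welfare. For independent finite processes, acyclic when undiscounted, the incentive and budget properties obtained by Cavallo and Parkes can be kept in a randomized auction with nearly $0.7454$ of optimal welfare. Without discounting, and with unobserved deliberation, one auction combines this guarantee with near-optimality on improvable values.

Neither auction is exactly optimal, so the auction of Cavallo and Parkes remains preferable when its assumptions are known to hold. Mechanism 2 also has a weaker equilibrium than theirs. An agent who could watch the others might gain by deviating, and an agent must commit to its charges at the start.

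The main open question is whether Theorem 3 extends to discounting. There a fixed timetable is costly, and without one the time of a call reveals how the other agents have fared.
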